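# Relative-scale ℓ₁ minimization in $O(n^{1/3}\delta^{-2/3})$ subspace iterations with one random preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\|Ax\|_1$ over an affine subspace with relative accuracy $\delta$, where $A$ is an $m\times n$ matrix of rank $n$. Nesterov's scheme solves this linear programming problem in $O(\sqrt m\,\ln m/\delta)$ iterations in a precomputed Euclidean metric. We show that, after a randomized polynomial-time computation of one metric, $\lceil 22\,n^{1/3}\delta^{-2/3}\rceil$ iterations suffice with probability at least $2/3$, for every $m$. A deterministic version loses a factor $O(\ln^{2/3}n)$. On average, an iteration uses at most two products with each of $A$, $A^T$ and a fixed $n\times n$ matrix. It also solves an auxiliary problem on a stored subspace. For randomized methods that access the data only through products with $A$, $A^T$ and $(A^TA)^{-1}$, we prove a lower bound of order $\min\{n,\,n^{1/3}\delta^{-2/3}\}$, already for $m=2n$.

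**Keywords:** convex optimization, relative accuracy, linear programming, Lewis weights, matrix-vector complexity, lower bounds.

## 1 Introduction

**Motivation.** Nesterov [19] showed that structured homogeneous convex functions can be minimized in relative scale by fixing one Euclidean metric and applying the smoothing technique. His main example is

$$\min_{y\in R^{n-1}}\ \sum_{i=1}^m|\langle \hat a_i,y\rangle+c^{(i)}|,\qquad m\ge n,\tag{1.1}$$

the dual of a linear program with box constraints. For this problem he obtained the bound $e\sqrt m\,(2+\ln m)(1+1/\delta)$. An iteration multiplies vectors by the data matrix, by its transpose, and by the inverse of the metric. We ask how many such products are really needed.

Several improvements are available. Richtárik [21] removed the logarithm from the leading term. The metric given by Lewis weights [15, 8], used for (1.1) in [9], leads to $O(\sqrt n/\delta)$ iterations.

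More recently, the exponent of $\delta$ has been lowered. Karmarkar, O'Carroll and Sidford [12] solve $\ell_2$–$\ell_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ products. On the $\ell_1$-ball, Ouyang [20] obtained the rate $O(N^{-3})$ for quadratic functions, and Loginov et al. [16] obtained $\tilde O(N^{-3})$ for smooth convex functions; see [5] for the non-smooth case. For (1.1), the results of [12, 16] give $\tilde O(m^{1/3}\delta^{-2/3})$. If (1.1) is first replaced by a sample of $\tilde O(n/\delta^2)$ terms [8], they give $\tilde O(n^{1/3}\delta^{-4/3})$. Finally, $n$ products reveal the whole matrix. The best bound that we can draw from these results is therefore

$$\tilde O\left(\min\left\{n,\ \frac{n^{1/2}}{\delta},\ \frac{m^{1/3}}{\delta^{2/3}},\ \frac{n^{1/3}}{\delta^{4/3}}\right\}\right).\tag{1.2}$$

In this paper we prove that, with a suitable random metric and with probability at least $2/3$, it is enough to perform

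$$\left\lceil 22\,n^{1/3}\delta^{-2/3}\right\rceil\tag{1.3}$$

iterations. For example, if $\delta=n^{-1/2}$ and $m\ge n^2$, then every term in (1.2) is at least $n$, while (1.3) is $O(n^{2/3})$.

We use a sample of $O(n)$ rows to define the metric and to steer the search directions. The sample does not have to approximate the objective function. We need only a lower bound on its Gram matrix and an upper bound on its $\ell_1$-norm at one optimal point. Both can be guaranteed with absolute constants.

Our results concern the number of products with the data. The iterations also solve auxiliary problems, whose cost we estimate separately. We do not claim a record running time for explicitly given matrices, for which interior-point methods [3] are very efficient.

**Contents.** Section 2 describes the problem and its smooth model. Section 3 presents a subspace scheme whose rate is controlled by the sum of its search directions. In Section 4 we construct the metric and prove the main result (Theorem 3) and its deterministic version (Theorem 4). Section 5 gives the lower bound for methods working with $A$, $A^T$ and $(A^TA)^{-1}$. Section 6 treats the arithmetic cost for linear programming and extends (1.3) to sums of Euclidean norms.

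**Notation.** A feasible point $\bar x$ has *relative accuracy* $\delta$ if $f(\bar x)\le(1+\delta)f^*$. Throughout, $\delta\in(0,1)$. We write $\|\cdot\|_p$ for the $\ell_p$-norm and $(s)_+=\max\{s,0\}$. For $H\succ0$, put $(x,y)_H=\langle Hx,y\rangle$ and $\|x\|_H=(x,x)_H^{1/2}$. The symbol $\tilde O$ hides logarithmic factors.

## 2 The conic problem and its smooth model

As in [19], we consider the problem

$$f^*=\min_{x\in R^n}\{f(x):\ Cx=b\},\qquad f(x)=F(Ax),\qquad F(v)=\max_{u\in Q}\langle v,u\rangle.\tag{2.1}$$

Here $C$ has full row rank, $b\ne0$, and $A$ is an $m\times n$ matrix of rank $n$. The set $Q$ is convex and compact, contains the origin in its interior, and lies in the Euclidean ball of radius $\gamma_1$. Thus $f^*>0$. We fix an optimal solution $x^*$.

Our main example is

$$f(x)=\|Ax\|_1=\sum_{i=1}^m|\langle a_i,x\rangle|,\tag{2.2}$$

where we may assume that all $a_i\neq0$. For positive weights $w\in R^m$, define

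$$G=G(w)=\sum_{i=1}^m\frac{a_ia_i^T}{w_i},\qquad M=M(w)=\sum_{i=1}^m w_i .$$

Then (2.2) has the form (2.1) with the following matrix and outer function:

$$A_w=\mathrm{diag}(w)^{-1/2}A,\qquad F_w(v)=\sum_i\sqrt{w_i}\,|v^{(i)}|,\qquad A_w^TA_w=G,\qquad \gamma_1^2=M.\tag{2.3}$$

We call $w$ *admissible* if $\langle G^{-1}a_i,a_i\rangle\le w_i^2$ for all $i$. In this case $|\langle a_i,x\rangle|\le w_i\|x\|_G$, so $\|x\|_G^2=\sum_i\langle a_i,x\rangle^2/w_i\le\|x\|_Gf(x)$. Hence

$$\|x\|_G\le f(x),\qquad |\langle a_i,x\rangle|\le w_if(x).\tag{2.4}$$

Admissible weights are a relaxation of Lewis weights [15]. They can be computed by the iteration of Cohen and Peng [8].

**Lemma 1** *Admissible weights with $M\le2n$ can be found in $O(mn^2\ln\ln(4m/n))$ operations.*

**Proof:**
Let $T_i(w)=\langle G(w)^{-1}a_i,a_i\rangle^{1/2}$. The map $T$ is monotone, and admissibility means $T(w)\le w$. So $T$ preserves admissibility. The unit weights are admissible, since the diagonal entries of an orthogonal projector are at most one.

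We have $\sum_iT_i^2(w)/w_i=n$, so the Cauchy–Schwarz inequality gives $M(T(w))\le\sqrt{nM(w)}$. After $k$ steps from the unit weights, $M\le n(m/n)^{2^{-k}}$. Each step costs $O(mn^2)$. □

We return to the general problem (2.1). By smoothing the square of the objective, we avoid the need for an estimate of $f^*$. Put

$$\mu=\frac{\delta}{\gamma_1^2},\qquad \Phi(v)=\min_z\left\{\tfrac12F^2(z)+\tfrac1{2\mu}\|v-z\|_2^2\right\},\qquad \varphi(x)=\Phi(Ax).$$

**Lemma 2** *Let $H\succeq A^TA$. The function $\varphi$ is convex and differentiable, and for all $x,h\in R^n$,*

$$2\varphi(x)\le f^2(x)\le2(1+\delta)\varphi(x),\tag{2.5}$$

$$\varphi(x+h)\le\varphi(x)+\langle\nabla\varphi(x),h\rangle+\tfrac1{2\mu}\|h\|_H^2.\tag{2.6}$$

**Proof:**
The function $\Phi$ is the Moreau envelope of the convex function $\frac12F^2$. Hence it is convex and its gradient is $\frac1\mu$-Lipschitz, which gives (2.6). The choice $z=v$ gives the first inequality in (2.5). The second follows by minimizing over $z$ in

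$$F^2(v)\le\big(F(z)+\gamma_1\|v-z\|_2\big)^2\le(1+\mu\gamma_1^2)\left(F^2(z)+\tfrac1\mu\|v-z\|_2^2\right).\qquad\square$$

## 3 Subspace approximation scheme

Fix $H\succeq A^TA$. Let $x_c$ be the feasible point of least $H$-norm; it is $H$-orthogonal to $\ker C$. Define

$$K=H^{-1}-H^{-1}C^T(CH^{-1}C^T)^{-1}CH^{-1}.$$

For every $s\in R^n$ we have

$$Ks\in\ker C,\qquad (Ks,h)_H=\langle s,h\rangle\quad\text{for all }h\in\ker C.\tag{3.1}$$

Minimization over subspaces generated by past gradients is a classical way to accelerate, going back to Nemirovski (see [18]). We enlarge these subspaces by means of *side vectors*, chosen by a rule specified later.

> **Method $S_N(H)$** (3.2)
>
> Set $y_0=0$.
>
> **for** $t:=0$ **to** $N-1$ **do**
>
> 1. Choose a finite set $\Sigma_t\subset R^n$ of side vectors.
> 2. Set $E_t:=\mathrm{span}\big(\{q_0,\dots,q_{t-1}\}\cup K\Sigma_0\cup\dots\cup K\Sigma_t\big)$.
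> 3. Find $x_t\in\arg\min\{\varphi(x):\ x\in x_c+E_t\}$.
> 4. Set $g_t:=K\nabla\varphi(x_t)$. If $g_t=0$, stop with $\bar x:=x_t$.
> 5. Set $q_t:=-g_t/\|g_t\|_H$ and $y_{t+1}:=y_t+q_t$.
>
> **Output:** $\bar x:=x_N:=x_{N-1}-\mu g_{N-1}$.

The minimum in Step 3 exists by (2.5). We store the images under $A$ of $x_c$ and of the generators of $E_t$. Thus Step 3 needs no further access to $A$.

**Theorem 1**

*1. The vectors $q_t$ are $H$-orthonormal, and $\langle s,q_t\rangle=0$ for all $s\in\Sigma_0\cup\dots\cup\Sigma_t$.*

*2. The point $\bar x$ has relative accuracy $\delta$ if the method stops in Step 4, or if for some $\beta>0$*

$$(y_N,x^*)_H\le\beta f^*,\qquad N\ge\left(\frac{2\beta\gamma_1}{\delta}\right)^{2/3}.\tag{3.3}$$

**Proof:**
By the optimality of $x_t$ and (3.1), the vector $g_t\in\ker C$ is $H$-orthogonal to $E_t$. This proves Item 1. It also gives $(g_t,x_t)_H=0$.

If $g_t=0$, then $x_t$ minimizes $\varphi$ on the feasible set, and the claim follows from (2.5). Suppose now that all $N$ iterations are completed, and put $\Delta_t=\varphi(x_t)-\frac12(f^*)^2$. By (2.5), it suffices to prove that $2\Delta_N\le\delta(f^*)^2$.

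We have $\varphi(x_{t+1})\le\varphi(x_t-\mu g_t)$. Hence (2.6) yields

$$\Delta_t-\Delta_{t+1}\ge\tfrac\mu2\|g_t\|_H^2.\tag{3.4}$$

So we may assume that all $\Delta_t$ are positive. Let $c_t=(q_t,x^*)_H$. By (2.5) and convexity,

$$\Delta_t\le\varphi(x_t)-\varphi(x^*)\le(g_t,x_t-x^*)_H=c_t\|g_t\|_H.\tag{3.5}$$

Therefore $c_t>0$, and

$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ \ge\ \frac{\Delta_t-\Delta_{t+1}}{\Delta_t^2}\ \ge\ \frac{\mu}{2c_t^2}.$$

Since $\sum_tc_t\le\beta f^*$, Jensen's inequality gives $\sum_tc_t^{-2}\ge N^3/(\beta f^*)^2$. Summing over $t$, we get

$$2\Delta_N\le\frac{4\beta^2(f^*)^2}{\mu N^3}\le\delta(f^*)^2.\qquad\square$$

Suppose that $\gamma_0\|x\|_H\le f(x)$ for all $x$, and let $\alpha=\gamma_0/\gamma_1$. Without any side vectors we can take $\beta=\sqrt N/\gamma_0$. Then $\lceil2/(\alpha\delta)\rceil$ iterations suffice, which is the order of the leading term in [21]. The purpose of the side vectors is to keep $\beta$ bounded as $N$ grows.

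Let $H=Z^TZ$, where $Z$ has rows $z_j^T$. Consider the rule

$$\Sigma_t=\{z_j:\ |\langle z_j,y_t\rangle|\ge1\}.\tag{3.6}$$

It exploits the same difference between $\ell_1$ and Euclidean geometry as the methods of [5, 16, 20].

**Theorem 2** *Let $Z$ be a random matrix with $n$ columns such that*

$$Z^TZ\succeq A^TA\ \text{ almost surely},\qquad \mathbf E\|Zx\|_1\le\kappa f(x)\ \text{ for all }x\in R^n.\tag{3.7}$$

*Then $S_N(Z^TZ)$ with rule (3.6) uses at most $N-1$ distinct side vectors. If $N\ge(12\kappa\gamma_1/\delta)^{2/3}$, its output has relative accuracy $\delta$ with probability at least $2/3$. If $Z$ is deterministic, then $N\ge(4\kappa\gamma_1/\delta)^{2/3}$ guarantees this accuracy.*

**Proof:**
By Item 1 of Theorem 1, a coordinate of $Zy_t$ never changes after its absolute value reaches $1$. In one step it changes by at most $\|Zq_t\|_2=1$. Hence $\|Zy_t\|_\infty\le2$.

The sets $\Sigma_t$ are nested, and $|\Sigma_t|\le\|Zy_t\|_2^2=t$. This bounds the number of side vectors. Moreover,

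$$(y_N,x^*)_H=\langle Zy_N,Zx^*\rangle\le2\|Zx^*\|_1 .$$

The point $x^*$ does not depend on $Z$. By Markov's inequality, $\|Zx^*\|_1\le3\kappa f^*$ with probability at least $2/3$. It remains to apply Theorem 1 with $\beta=6\kappa$, or with $\beta=2\kappa$ in the deterministic case. □

For the function (2.2), the choice $Z=A$ gives the bound

$$N=\left\lceil(16m/\delta^2)^{1/3}\right\rceil.\tag{3.8}$$

Our main task is to replace $m$ by $n$.

## 4 Choice of the metric

### 4.1 Random metric

We need a sample whose Gram matrix is bounded from below and in which row $i$ appears $O(w_i)$ times on average. Independent sampling loses a logarithm here, even for the identity matrix.

We use instead the lower barrier of Batson, Spielman and Srivastava [1], with adaptive random sampling in the spirit of [14, 7]. The important point is that the whole inverse matrix is a supermartingale, and not only its trace. This controls each row separately. A related reduction to systems of $O(n)$ vectors, based on the Kadison–Singer theorem, was used for vector balancing in [2].

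**Lemma 3** *Let $w_i>0$ and $b_i\in R^n$ satisfy $\|b_i\|_2\le1$ and $\sum_iw_ib_ib_i^T=I$. Let $M=\sum_iw_i$. The process (4.1) below generates random nonnegative integers $\nu_i$ such that*

$$\sum_i\nu_ib_ib_i^T\succeq I\ \text{ almost surely},\qquad \mathbf E\,\nu_i\le6w_i\ \text{ for all }i.$$

*Its expected number of steps is at most $2M+4n+1$.*

> **Sampling process** (4.1)
>
> Set $X_0=I$, $\tau_0=0$, $\nu=0$. While $\tau_k<2$, iterate:
>
> 1. Set $R_k:=X_k^{-1}$ and $\eta_k:=\min\{2-\tau_k,\ (M+2\,\mathrm{tr}R_k)^{-1}\}$.
> 2. Set $\tau_{k+1}:=\tau_k+\eta_k$ and $Y_k:=(X_k-\eta_kI)^{-1}$.
> 3. Select at most one index, choosing $i$ with probability $\eta_kw_i(1+\langle Y_kb_i,b_i\rangle)$.
> 4. If $i$ is selected, increase $\nu_i$ by one and set $X_{k+1}:=Y_k^{-1}+b_ib_i^T$. Otherwise set $X_{k+1}:=Y_k^{-1}$.

**Proof:**
Assume that $X_k\succ0$. Then $\eta_k\le\frac12\lambda_{\min}(X_k)$, so $0\prec Y_k\preceq2R_k$ and $X_{k+1}\succ0$. The probabilities in Step 3 add up to $\eta_k(M+\mathrm{tr}\,Y_k)\le1$. Thus the process is well defined. After termination we continue it with $\eta_k=0$.

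Let $\mathbf E_k$ denote the expectation conditional on the history before step $k$. If $i$ is selected, then

$$R_{k+1}=Y_k-\frac{Y_kb_ib_i^TY_k}{1+\langle Y_kb_i,b_i\rangle}.$$

The denominator cancels against the probability of $i$. Hence

$$\mathbf E_kR_{k+1}=Y_k-\eta_kY_k\Big(\sum_iw_ib_ib_i^T\Big)Y_k=Y_k-\eta_kY_k^2\ \preceq\ Y_k(I+\eta_kY_k)^{-1}=R_k .$$

Put $U_k=(2-\tau_k)R_k+\sum_{j<k}\eta_jR_j$. The number $\tau_{k+1}\le2$ is determined before the selection at step $k$. Therefore $\mathbf E_kU_{k+1}\preceq U_k$. By monotone convergence,

$$\mathbf E\sum_{k\ge0}\eta_kR_k\preceq U_0=2I.\tag{4.2}$$

Every step with $\tau_{k+1}<2$ satisfies $\eta_k(M+2\,\mathrm{tr}R_k)=1$. By (4.2) and $\sum_k\eta_k\le2$, the expected number of these steps is at most $2M+4n$. So the process terminates almost surely. At termination,

$$0\prec X_k=I-2I+\sum_i\nu_ib_ib_i^T.$$

Finally, using $Y_k\preceq2R_k$ and (4.2), we get

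$$\mathbf E\,\nu_i=w_i\,\mathbf E\sum_k\eta_k\big(1+\langle Y_kb_i,b_i\rangle\big)\le w_i\big(2+4\|b_i\|_2^2\big)\le6w_i.\qquad\square$$

We can now prove the main result.

**Theorem 3** *Let $f(x)=\|Ax\|_1$ in (2.1). In $O(mn^2\ln\ln(4m/n)+n^4)$ expected operations one can construct a random matrix $Z$, independently of $C$, $b$ and $\delta$, with the following property. For*

$$N=\left\lceil22\,n^{1/3}\delta^{-2/3}\right\rceil,$$

*the method $S_N(Z^TZ)$ with rule (3.6), applied to the model (2.3) with the weights of Lemma 1, returns a point of relative accuracy $\delta$ with probability at least $2/3$. It uses at most $2N$ products with each of $A$, $A^T$ and $K$.*

**Proof:**
Take $w$ from Lemma 1 and factorize $G=LL^T$. The vectors $b_i=L^{-1}a_i/w_i$ satisfy the assumptions of Lemma 3. Let $Z$ consist of $\nu_i$ copies of the row $a_i^T/w_i$, for $i=1,\dots,m$. Then

$$Z^TZ=L\Big(\sum_i\nu_ib_ib_i^T\Big)L^T\succeq G=A_w^TA_w,$$

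$$\mathbf E\|Zx\|_1=\sum_i\frac{\mathbf E\,\nu_i}{w_i}\,|\langle a_i,x\rangle|\le6f(x).$$

Thus Theorem 2 applies with $\kappa=6$ and $\gamma_1^2=M\le2n$. Its condition on $N$ holds because $2\cdot72^2<22^3$.

Each of the $N$ gradients, and each of the at most $N-1$ side vectors, needs one product with each of $A^T$, $K$ and $A$. One more product gives $Ax_c$. The vector $Zq_t$ is read off from $Aq_t$.

It remains to bound the cost of (4.1), which has $O(n)$ steps in expectation. At each step we write $Y_k=\sum_{j=1}^nl_jl_j^T$ in $O(n^3)$ operations. The measure in Step 3 is the sum of the measure $\eta_kw_i$ and the $n$ measures $\eta_kw_i\langle b_i,l_j\rangle^2$. Their total masses are $\eta_kM$ and $\eta_k\|l_j\|_2^2$. We first choose one of these measures, or none, and then draw $i$ in $O(mn)$ operations. □

The best output of $\lceil\log_3(1/p)\rceil$ independent runs fails with probability at most $p$.

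### 4.2 Deterministic metric

At the price of a logarithm, we can work directly with $H=G$. We use product weights of the kind known in online learning [6]. Put

$$\xi_{t,i}=\frac{\langle a_i,q_t\rangle}{w_i},\qquad p^{\pm}_{t,i}=w_i\prod_{j<t}\left(1\pm\tfrac12\xi_{j,i}\right),$$

$$\Sigma_t=\{s_t\},\qquad s_t=\sum_i\big(p^+_{t,i}-p^-_{t,i}\big)\frac{a_i}{w_i}.\tag{4.3}$$

**Theorem 4** *Let $f(x)=\|Ax\|_1$ in (2.1), and let $w$ be admissible with $M\le2n$. For*

$$N=\left\lceil\left(\frac{32\,n\ln^2(6n)}{\delta^2}\right)^{1/3}\right\rceil,$$

*the method $S_N(G)$ with rule (4.3), applied to the model (2.3), returns a point of relative accuracy $\delta$. It uses at most $2N$ products with each of $A$, $A^T$ and $K$.*

**Proof:**
Since $s_0=0$, the products are counted as in Theorem 3. We may assume that the method does not stop in Step 4.

We have $\xi_{t,i}=(G^{-1}a_i/w_i,\,q_t)_G$. Bessel's inequality and admissibility give $\sum_t\xi_{t,i}^2\le1$. In particular, all $p^\pm_{t,i}$ are positive. At step $t$, the sum $\sum_i(p^+_{t,i}+p^-_{t,i})$ changes by $\frac12\langle s_t,q_t\rangle=0$. So it always equals $2M$.

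Let $u_i=\sum_t\xi_{t,i}=\langle a_i,y_N\rangle/w_i$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, we obtain

$$\sum_iw_i\exp\left(\tfrac12|u_i|-\tfrac14\right)\le2M.$$

Put $\theta=2\ln(2M)-\frac32$. The inequality $(s)_+\le2e^{s/2-1}$ yields

$$\sum_iw_i(|u_i|-\theta)_+\le4Me^{-\theta/2-3/4}=2.$$

Hence, by (2.4),

$$(y_N,x^*)_G=\sum_iu_i\langle a_i,x^*\rangle\le\theta f^*+\sum_i(|u_i|-\theta)_+\,w_if^*\le(\theta+2)f^*.$$

Since $\theta+2\le2\ln(6n)$, Theorem 1 applies with $\beta=2\ln(6n)$ and $\gamma_1^2\le2n$. □

## 5 Lower complexity bound

In this section a method can access $A$ only through products with $A$ and $A^T$. All other computations are free. Our hard instances satisfy $A^TA=I$, so access to the metric of [19] gives no additional information.

The proof reduces the problem to finding the rank of a random projector. Lower bounds of this type appear in [4, 22]; for matrix games see [24]. We prove the version that we need.

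**Lemma 4** *Let $k\ge4$, and let $P$ be the orthogonal projector onto a uniformly random subspace of $R^{2k}$ of dimension $\ell\in\{k,k+1\}$. For any randomized test making $t\le k/4$ adaptive products with $P$, the acceptance probabilities in the two cases differ by at most $1/2$.*

**Proof:**
It suffices to consider deterministic tests. The span of the earlier queries and answers is invariant under $P$, and $P$ is known on it. So we may assume that each query is a unit vector orthogonal to this span.

For the first query $u$, write $Pu=\theta u+\sqrt{\theta(1-\theta)}\,u'$, where $u'\perp u$ is a unit vector. Then $\theta$ has the distribution $\mathrm{Beta}(\frac\ell2,\frac{2k-\ell}2)$. By invariance under the orthogonal maps fixing $u$, the vector $u'$ is uniform and independent of $\theta$. The projector has rank one on $\mathrm{span}\{u,u'\}$. By invariance under the maps fixing both $u$ and $u'$, its restriction to $\{u,u'\}^\perp$ is conditionally a uniform projector of rank $\ell-1$.

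By induction, the answers are generated by independent variables $\theta_0,\dots,\theta_{t-1}$ and by further randomness whose law does not depend on $\ell$. With $a=(k-j)/2$, the law of $\theta_j$ is $\mathrm{Beta}(a,a)$ for $\ell=k$, and $\mathrm{Beta}(a+\frac12,a-\frac12)$ for $\ell=k+1$. The ratio of the second density to the first is

$$\frac{\Gamma(a)^2}{\Gamma(a+\frac12)\Gamma(a-\frac12)}\sqrt{\frac{\theta}{1-\theta}}\ \le\ \sqrt{\frac{\theta}{1-\theta}},$$

by the log-convexity of $\Gamma$. Under the first law, its second moment is at most $a/(a-1)$. So for $\ell=k$ the full likelihood ratio $\Lambda$ satisfies

$$\mathbf E\Lambda^2\le\prod_{j=0}^{t-1}\frac{k-j}{k-j-2}=\frac{k(k-1)}{(k-t)(k-t-1)}\le\frac43\cdot\frac32=2.$$

The total variation distance is at most $\frac12\mathbf E|\Lambda-1|\le\frac12(\mathbf E\Lambda^2-1)^{1/2}\le\frac12$. □

We also use Kashin's theorem [13]. There is an absolute constant $c_0>0$ such that, for every $k$, some orthogonal matrix $(U,U')$ with two blocks of size $2k\times k$ satisfies

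$$\|Uz\|_1\ge c_0\sqrt k\,\|z\|_2,\qquad z\in R^k.\tag{5.1}$$

The left-hand side is the support function of $U^T[-1,1]^{2k}$, so this set contains the ball of radius $c_0\sqrt k$. Hence for every $z$ there is $\xi\in R^k$ with

$$\|Uz+U'\xi\|_\infty\le\frac{\|z\|_2}{c_0\sqrt k}.\tag{5.2}$$

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $m\ge2n$. Suppose that a randomized method makes at most $N$ products with $A$ and $A^T$. Suppose also that, for every $m\times n$ matrix $A$ with $A^TA=I$, it solves*

$$\min\{\|Ax\|_1:\ x^{(n)}=1\}$$

*with relative accuracy $\delta$ with probability at least $2/3$. Then*

$$N\ge c\,\min\left\{n,\ m^{1/3}\delta^{-2/3}\right\}-3.$$

**Proof:**
Put $\rho=20/c_0$. Choose $c_1>0$ with $5c_1+64\rho^4c_1^3\le1$, and let $c=c_1/4$. Define

$$k=\left\lfloor c_1\min\{n,\,m^{1/3}\delta^{-2/3}\}\right\rfloor,\qquad D=\lfloor16\rho^4\delta^2k^2\rfloor+1.$$

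If $k<4$, there is nothing to prove. Otherwise, let $P$ be as in Lemma 4.

*The instance.* The variables are $(v,\xi,\chi)\in R^{2k}\times R^k\times R^{n-3k}$. Write $Pv=(z,r)\in R^k\times R^k$ and $\zeta=Uz+U'\xi$. Under the constraint $z^{(1)}=1$, we minimize

$$f=\frac1{\sqrt2}\sum_{j=1}^{2k}\left(|\zeta^{(j)}+\rho z^{(1)}|+|\zeta^{(j)}-\rho z^{(1)}|\right)+\sqrt D\,\|Ur\|_1+\|v-Pv\|_1+\|\chi\|_1.$$

We represent the second term by $D$ copies of $Ur/\sqrt D$. Then $f$ is the $\ell_1$-norm of a linear map $A$. Its number of rows is

$$n+3k+2kD\le n+5k+32\rho^4\delta^2k^3\le m,$$

and we add zero rows if necessary. A product with $A$ or $A^T$ needs one product with $P$. Moreover,

$$\|A(v,\xi,\chi)\|_2^2=\|v\|_2^2+\|\xi\|_2^2+\|\chi\|_2^2+2k\rho^2\langle Pe_1,v\rangle^2,\qquad z^{(1)}=\langle Pe_1,v\rangle,$$

where $e_1$ is the first coordinate vector. So the single product $Pe_1$ determines both $A^TA$ and the constraint. A known linear change of variables then makes the columns orthonormal and turns the constraint into $x^{(n)}=\mathrm{const}>0$. By homogeneity, the given method applies to this problem.

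*The optimal value.* Every feasible point has $f\ge f_0:=2\sqrt2\,k\rho$. For a uniform unit vector in $R^d$, $d\ge3$, the density of the first coordinate is at most $\sqrt d/2$. Hence this coordinate has absolute value at least $1/(20\sqrt d)$ with probability at least $19/20$.

Let $\ell=k+1$. Almost surely, the range of $P$ meets the subspace $\{r=0\}$ in a line, which is uniformly distributed in $R^k$. With probability at least $19/20$, this line contains a point $v=(z,0)$ with $z^{(1)}=1$ and $\|z\|_2\le20\sqrt k$. By (5.2), we can choose $\xi$ with $\|\zeta\|_\infty\le\rho$. Taking $\chi=0$, we get $f^*=f_0$.

Let $\ell=k$. Almost surely, the vectors $(z^{(1)},r)$ fill a hyperplane in $R^{k+1}$, whose unit normal is uniformly distributed. With probability at least $19/20$, the constraint $z^{(1)}=1$ therefore forces $\|r\|_2\ge1/(20\sqrt{2k})$. Then, by (5.1) and the choice of $D$,

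$$f^*\ge f_0+\frac{\sqrt D}{\sqrt2\,\rho}>(1+\delta)f_0 .$$

*The test.* Run the method, and accept if its output is feasible and has value at most $(1+\delta)f_0$. This takes at most $N+2$ products with $P$. The acceptance probability is at least $\frac23\cdot\frac{19}{20}$ for $\ell=k+1$, and at most $\frac1{20}$ for $\ell=k$. The difference exceeds $\frac12$. By Lemma 4, $N+2>k/4$, and the claim follows. □

Recall (3.8), and that $n$ products reveal $A$. Thus, for $m\ge2n$, the number of products needed in the metric $A^TA$ has the exact order $\min\{n,m^{1/3}\delta^{-2/3}\}$.

For $m=2n$, the unit weights and $Z=A$ already satisfy $M\le2n$ and (3.7). So no method relying only on these two guarantees of the preprocessing can improve the order $\min\{n,n^{1/3}\delta^{-2/3}\}$. Some restriction on the preprocessing is unavoidable in a lower bound, since an unrestricted one could solve the problem itself.

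## 6 Application examples

### 6.1 Linear programming

The linear program studied in [19] is

$$f^*=\max_{u\in R^m}\{\langle c,u\rangle:\ \hat A^Tu=0,\ \|u\|_\infty\le1\}=\min_{y\in R^{n-1}}\|\hat Ay+c\|_1,$$

where $A=(\hat A,c)$ has rank $n$. Its minimization form is (2.2) with the constraint $x^{(n)}=1$. Theorems 3 and 4 give an approximate minimizer, and hence an estimate of $f^*$ within the factor $1+\delta$.

Cube-root bounds are also known for methods that solve a *new* weighted least-squares problem at each iteration. They include $\tilde O(m^{1/3}\delta^{-2/3}+\delta^{-2})$ for the present problem [10], and $\tilde O(n^{1/3}\delta^{-2/3})$ for $\ell_\infty$-regression [11]. In our scheme the matrix $K$ never changes.

To estimate the arithmetic cost, we first check that Step 3 of (3.2) can be solved approximately. Let $\|x\|_H\le\sigma f(x)$ for all $x$, and put $\omega=\gamma_1\sigma\ge1$.

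**Lemma 5** *Let $\epsilon=\delta^3/(36\omega^6)$. In Step 3, accept any point $x_t\in x_c+E_t$ such that*

$$\varphi(x_t)\le(1+\epsilon)\min_{x_c+E_t}\varphi,\qquad \varphi(x_t)\le\varphi(x_{t-1}-\mu g_{t-1}),$$

*where for $t=0$ the second condition is $\varphi(x_0)\le\varphi(x_c)$. In Step 4, let $g_t$ be the component of $K\nabla\varphi(x_t)$ that is $H$-orthogonal to $E_t$. Then Theorems 1–4 hold with relative accuracy $2\delta$ in their conclusions.*

**Proof:**
Item 1 of Theorem 1 and the descent inequality (3.4) are unchanged. Write $K\nabla\varphi(x_t)=g_t+d_t$ with $d_t\in E_t$. Applying (2.6) to the step $-\mu d_t$, we get $\frac\mu2\|d_t\|_H^2\le\epsilon\varphi(x_t)$. Also,

$$2\varphi(x_t)\le f^2(x_c)\le\gamma_1^2\|x^*\|_H^2\le(\omega f^*)^2.$$

Hence $\|d_t\|_H\le\gamma_1\omega\sqrt{\epsilon/\delta}\,f^*$. By (2.5), we also have $\|x_t-x^*\|_H\le3\sigma\omega f^*$. Therefore

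$$(d_t,x_t-x^*)_H\le\tfrac\delta2(f^*)^2.$$

Redefine $\Delta_t=\varphi(x_t)-\frac{1+\delta}2(f^*)^2$. Then $\Delta_t\le(g_t,x_t-x^*)_H$, as in (3.5). In particular, $\Delta_t\le0$ if $g_t=0$. The proof of Theorem 1 now gives $f^2(\bar x)\le(1+\delta)(1+2\delta)(f^*)^2$. Theorems 2–4 use the scheme only through Theorem 1. □

By (2.4), we can take $\sigma=1$ in Theorem 4. In Theorem 3 we can take $\sigma^2=\sum_i\nu_i$, whose expectation is at most $12n$.

The auxiliary problem has at most $2N$ variables. Its solution lies within $H$-distance $\sqrt2\,\sigma f(x_c)$ of $x_c$. For the function $F_w$, the minimizer defining $\Phi(v)$ is

$$z^{(i)}=\mathrm{sign}(v^{(i)})\big(|v^{(i)}|-\mu\lambda\sqrt{w_i}\big)_+,\qquad\lambda=F_w(z),$$

and $\lambda$ is found by median search in $O(m)$ operations. So the value and gradient of $\varphi$ on the stored subspace cost $O(mN)$.

Vaidya's method [23] minimizes a convex function on a $d$-dimensional ball, to within $\epsilon'$ times its variation, in $O(d\ln(d/\epsilon'))$ evaluations with $O(d^3)$ further operations each. In our case it suffices to take $1/\epsilon'$ polynomial in $\omega/\delta$. Therefore an iteration costs on average

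$$O\left(mn+(mN^2+N^4)\ln\frac {2n}\delta\right)$$

operations, in expectation for Theorem 3. If $N^2\ln(2n/\delta)=O(n)$, this is $O(mn)$, the cost of one dense iteration in [19]. For Theorem 3, this condition holds when $\delta\ge n^{-1/4}\ln^{3/4}(2n)$. For smaller $\delta$ the auxiliary problem may dominate.

### 6.2 Sum of Euclidean norms

Let $f(x)=\sum_{i=1}^m\|A_ix\|_2$. Here the $A_i$ are nonzero $d_i\times n$ matrices with $\sum_iA_i^TA_i\succ0$. We use block Lewis weights (see [17]). Put

$$G(w)=\sum_i\frac{A_i^TA_i}{w_i},\qquad T_i(w)=\left[\mathrm{tr}\big(A_iG(w)^{-1}A_i^T\big)\right]^{1/2}.$$

The weights $w_i=n$ satisfy $T(w)\le w$. Starting from them, the proof of Lemma 1 yields weights with $T(w)\le w$ and $M\le2n$. The function $f$ has the form (2.1) with blocks $A_i/\sqrt{w_i}$, outer function $\sum_i\sqrt{w_i}\,\|v_i\|_2$, and $\gamma_1^2=M$.

Multiplying each $A_i$ from the left by an orthogonal matrix, we can make $A_iG^{-1}A_i^T$ diagonal. Let $G=LL^T$. For each sign vector $s\in\{\pm1\}^{d_i}$, define

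$$b_{i,s}=L^{-1}A_i^Ts/w_i,\qquad w_{i,s}=2^{-d_i}w_i .$$

Then $\|b_{i,s}\|_2=T_i(w)/w_i\le1$ and $\sum_{i,s}w_{i,s}b_{i,s}b_{i,s}^T=I$, so Lemma 3 applies. The probabilities in (4.1) are quadratic polynomials in $s$. Hence the signs can be drawn one at a time in polynomial time.

Let $Z$ consist of $\nu_{i,s}$ copies of the row $s^TA_i/w_i$. Then $Z^TZ\succeq G$, and

$$\mathbf E\|Zx\|_1\le6\sum_i2^{-d_i}\sum_s|\langle s,A_ix\rangle|\le6f(x).$$

By Theorem 2, relative accuracy $\delta$ is reached with probability at least $2/3$ in $\lceil22\,n^{1/3}\delta^{-2/3}\rceil$ iterations. This bound depends neither on the number of blocks nor on their sizes.
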